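# THE LAW OF THE ITERATED LOGARITHM AND THE OPTIMAL STRONG LAWS FOR SAMPLE CORRELATIONS WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

Consider the sample correlation matrix formed from the first $n$ rows and $p_n$ columns of an infinite array of nondegenerate i.i.d. random variables. Let $r_n$ be a fixed off-diagonal entry and $L_n$ the largest off-diagonal entry in absolute value. No moment, symmetry or domain of attraction condition is imposed. For every distribution we compute

$$\limsup_{n\to\infty}\left(\frac{n}{2\log\log n}\right)^{1/2}|r_n|.$$

It is an explicit number in $[0,1]$ if a certain series converges, and it is infinite otherwise. We also prove, for monotone sequences, that $L_n=o(\varepsilon_n)$ almost surely for all distributions if and only if

$$\sum_n \frac{p_n^2}{n^2\varepsilon_n^2\log(e/\varepsilon_n)}<\infty .$$

For two columns with different distributions the optimal rate is slower, and its exact form involves the function $\log^* n$. The proofs rest on a reverse martingale representation of the correlation coefficient.

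**1. Introduction and the main results.** The subject of this paper is the almost sure (a.s.) size of the sample correlations of independent variables whose distribution is unrestricted. Let $\{X,X_{k,i};\ k\ge1,i\ge1\}$ be nondegenerate i.i.d. random variables. Denote by $\hat\rho^{(n)}_{i,j}$ the Pearson correlation coefficient of $(X_{1,i},\dots,X_{n,i})$ and $(X_{1,j},\dots,X_{n,j})$, taken to be $0$ if either vector is constant. For real $p_n\ge2$ put

$$r_n=\hat\rho^{(n)}_{1,2},\qquad L_n=\max_{1\le i<j\le p_n}\left|\hat\rho^{(n)}_{i,j}\right| .$$

Jiang [9] studied $L_n$ as a statistic for testing independence. For $p_n$ proportional to $n$ he obtained an extreme value limit and the strong law $(n/\log n)^{1/2}L_n\to2$. His moment conditions were weakened by Li and Rosalsky [14], Zhou [20], Liu, Lin, and Shao [15], and Li, Liu, and Rosalsky [12]. Li, Qi, and Rosalsky [13] then found necessary and sufficient conditions for both limit theorems under the standing hypothesis $\mathbb EX^2<\infty$. Shao and Zhou [17] and Heiny, Mikosch, and Yslas [7] treat other growth rates of $p_n$, again with finite variance.

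A sample correlation makes sense without a variance, and $\mathbb Er_n^2\le1/(n-1)$ for every distribution (Pitman [16]). This suggests going beyond the second moment problem of [13] and asking which strong laws survive when that hypothesis is dropped. To our knowledge the question has remained open even for a single entry. Under regular variation there are weak limit theorems (Davis and Resnick [1]) and almost sure power rates for the related autoregressive estimates (Hannan and Kanter [6]). The laws of the iterated logarithm of Klass [10] and of Einmahl and Li [2] concern sums with deterministic norming. Those of Griffin and Kuelbs [5] and of Giné and Mason [4] divide a sum by the Euclidean norm of its own terms. Pearson's denominator is a product of two random norms and is covered by neither theory.

Correlations are invariant under translation, so we assume throughout that *a variable with finite variance has mean zero*. For real $t>1/\mathbb P(X\ne0)$ let $d_t$ be the unique solution of

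$$t\,\mathbb E\left(1\wedge X^2/d_t^2\right)=1 .$$

With $Y$ an independent copy of $X$, set

$$Z_t=\sqrt t\left(1\wedge\frac{|X|}{d_t}\right)\left(1\wedge\frac{|Y|}{d_t}\right),\qquad \sigma_n^2=n\,\mathbb E[Z_n^2;\,Z_n\le1]. \tag{1.1}$$

Since $t\,\mathbb EZ_t^2=1$, we have $\sigma_n\le1$. All series below start at an index large enough for their terms to be defined. Put

$$J=\sum_n\mathbb P\left(Z_n^2>\log\log n\right),\qquad \alpha_0=\inf\Big\{\alpha>0:\ \sum_n \frac1n(\log n)^{-\alpha^2/\sigma_n^2}<\infty\Big\}, \tag{1.2}$$

where terms with $\sigma_n=0$ vanish. Then $0\le\alpha_0\le1$. The form of $\alpha_0$ follows that of the constant in [2, Theorem 3]. Our main result is the following.

THEOREM 1.1. *For every nondegenerate distribution of $X$, almost surely*

$$\limsup_{n\to\infty}\left(\frac{n}{2\log\log n}\right)^{1/2}|r_n|=\begin{cases}\alpha_0&\text{if }J<\infty,\\ \infty&\text{if }J=\infty.\end{cases} \tag{1.3}$$

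In particular, the limit superior never lies in $(1,\infty)$. For Student's distribution with $\nu$ degrees of freedom it equals $1$ if $\nu>2$, $\infty$ if $\nu=2$, and $0$ if $\nu<2$. It can equal $1$ when $\mathbb EX^2=\infty$, so the classical law does not force a finite variance. These examples are verified at the end of Section 3.

Since the law of the iterated logarithm can fail, it is natural to ask for the best rate that holds for all distributions. The next theorem gives it in both fixed and growing dimension.

THEOREM 1.2. *Suppose that, for large $n$, $p_n\ge2$ is nondecreasing, $\varepsilon_n\in(0,1]$ is nonincreasing, and $p_n^2/(n\varepsilon_n^2)$ is nonincreasing. Then $L_n/\varepsilon_n\to0$ a.s. for every nondegenerate distribution of $X$ if and only if*

$$\sum_n\frac{p_n^2}{n^2\varepsilon_n^2\log(e/\varepsilon_n)}<\infty. \tag{1.4}$$

*If (1.4) fails, there is a symmetric distribution for which $\limsup L_n/\varepsilon_n$ is a.s. positive, and a.s. infinite if $\varepsilon_n\to0$.*

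Taking $\varepsilon_n=1$ shows that, for such $p_n$, the entries of the sample correlation matrix are uniformly strongly consistent for all distributions exactly when $\sum p_n^2/n^2<\infty$. In fixed dimension, the bound

$$nL_n^2=o\left(\log\log n\,(\log\log\log n)^a\right)\quad\text{a.s.}$$

holds for all distributions exactly when $a>1$.

The hypothesis of independence does not require equal marginal distributions, and without them the answer changes. Let $t_0=1$, $t_{i+1}=2^{t_i}$, and $\log^*n=\min\{i:t_i\ge n\}$.

THEOREM 1.3. *Let $r_n$ be the correlation coefficient of the first $n$ terms of two independent i.i.d. sequences with possibly different nondegenerate distributions. Let $\psi$ be positive and nondecreasing. If $\sum_i1/\psi(i)<\infty$, then for every pair of distributions*

$$\frac{n\,r_n^2}{\log n\,\log\log\log n\ \psi(\log^*n)}\to0\quad\text{a.s.} \tag{1.5}$$

*If $\sum_i1/\psi(i)=\infty$, there are two symmetric distributions for which the limit superior of this ratio is a.s. infinite.*

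Section 2 contains eight lemmas. Theorem 1.1 is proved in Section 3, and Theorems 1.2 and 1.3 in Section 4.

**2. Preliminary lemmas.** Let $\{X,X_k\}$ and $\{Y,Y_k\}$ be independent sequences of nondegenerate i.i.d. variables. Their distributions may differ unless we say otherwise. Primes mark quantities that belong to $Y$, and the last factor of $Z_t$ in (1.1) is formed with $d_t'$. Write

$$H_t=d_t^2/t=\mathbb E(X^2\wedge d_t^2).$$

Then $d_t\uparrow\infty$, $H_t\uparrow\mathbb EX^2$, and $\mathbb P(|X|>d_t)\le1/t$. The letters $N,M,s$ always denote powers of two, and sums over them run over powers of two. Positive constants $c,C$ may depend on the distributions and on the given sequences.

We use two classical exponential bounds. If a martingale $S_l$ starts at $0$, has increments bounded by $K$, and has total conditional variance at most $v$, then by Freedman [3]

$$\mathbb P\left(\max_l|S_l|\ge x\right)\le2\exp\left\{-\frac{x^2}{2(v+Kx)}\right\}. \tag{2.1}$$

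If $S$ is a sum of independent centered variables bounded by $K$ and has variance $v$, then Kolmogorov's lower bound [18, Theorem 5.2.2] gives

$$\mathbb P(S>x)\ge\exp\left\{-(1+o(1))\frac{x^2}{2v}\right\}\quad\text{as }x^2/v\to\infty,\ Kx/v\to0. \tag{2.2}$$

Put

$$Q_n=\sum_{k\le n}(X_k-\overline X_n)^2,\qquad \Pi_n=\sum_{k\le n}(X_k-\overline X_n)(Y_k-\overline Y_n),$$

$$\xi_n=\left(\frac n{n-1}\right)^{1/2}(X_n-\overline X_n),\qquad U_n=\frac{\xi_n\xi_n'}{\sqrt{Q_nQ_n'}},$$

with $0/0=0$, so that $r_n=\Pi_n/\sqrt{Q_nQ'_n}$. Let $\mathcal G_n$ be generated by the order statistics of $X_1,\dots,X_n$, those of $Y_1,\dots,Y_n$, and all $(X_k,Y_k)$ with $k>n$. These $\sigma$-fields decrease.

LEMMA 2.1. *The variable $U_n$ is $\mathcal G_{n-1}$-measurable, $|U_n|\le1$, and*

$$\mathbb E(U_n\mid\mathcal G_n)=0,\qquad\mathbb E(U_n^2\mid\mathcal G_n)\le(n-1)^{-2}.$$

*Moreover, $|U_n|\le|r_n|+|r_{n-1}|$, and for $m<n$*

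$$\frac{|\Pi_n-\Pi_m|}{\sqrt{Q_nQ_n'}}\le\max_{m<l\le n}\Big|\sum_{k=l}^nU_k\Big|. \tag{2.3}$$

PROOF. Measurability is clear. Given $\mathcal G_n$, the vectors $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$ are independent uniform rearrangements. Hence, for a unit vector $u$ whose coordinates sum to zero,

$$\mathbb E(u\cdot\mathbf X\mid\mathcal G_n)=0,\qquad \mathbb E((u\cdot\mathbf X)^2\mid\mathcal G_n)=Q_n/(n-1). \tag{2.4}$$

Since $\xi_n$ has this form, the two conditional moments follow. The classical updating identities (see Welford [19]) are $Q_n=Q_{n-1}+\xi_n^2$ and $\Pi_n=\Pi_{n-1}+\xi_n\xi_n'$. They give both bounds on $|U_n|$. They also show that the left side of (2.3) equals $|\sum_{m<k\le n}\omega_kU_k|$, where $\omega_k=(Q_kQ_k'/(Q_nQ_n'))^{1/2}$ is nondecreasing with values in $[0,1]$. Summation by parts yields (2.3). □

The next lemma uses the stopping argument of Hoffmann-Jørgensen [8].

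LEMMA 2.2. *Let $\zeta_1,\dots,\zeta_m$ be adapted to $(\mathcal F_k)$, with $\sum_k\mathbb E(\zeta_k^2\mid\mathcal F_{k-1})\le4$. For an interval $B$ let*

$$S(B)=\max_l\Big|\sum_{k\le l}\big(\zeta_kI\{|\zeta_k|\in B\}-\mathbb E(\zeta_kI\{|\zeta_k|\in B\}\mid\mathcal F_{k-1})\big)\Big|.$$

*Then, for $x\ge1$, $0\le y\le x$, and $A\in\mathcal F_0$,*

$$\mathbb P\big(S((y,\infty))>34x,\,A\big)\le\sum_k\mathbb P(|\zeta_k|>x)+4^9x^{-20}\sum_k\mathbb E[\zeta_k^2;\,y<|\zeta_k|\le x,\,A].$$

PROOF. If no $|\zeta_k|$ exceeds $x$, then $S((x,\infty))\le4/x\le4x$. The martingale that defines $S((y,x])$ has increments bounded by $2x$. Stop it each time it has moved by more than $x$ since the previous stop. Each such move has size at most $3x$, so $S((y,x])>30x$ requires at least ten stops. By Doob's inequality, the probability that $A$ and the first stop both occur is at most $x^{-2}$ times the last sum in the statement. Each further stop has conditional probability at most $4x^{-2}$. □

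For $N\ge4$ define

$$R_N=\sqrt N\max_{N\le n\le2N}|r_n|,\qquad q_N(x)=\sum_n\mathbb P(|\zeta_n|>x),\qquad\theta_N=\sum_n\mathbb E(|\zeta_n|\wedge\zeta_n^2),$$

where $\zeta_n=\sqrt NU_n$ and the sums run over $N/2<n\le2N$.

LEMMA 2.3. *There is an absolute constant $C$ such that, for $x\ge1$ and $A\in\mathcal G_{2N}$,*

$$\mathbb P(R_N>Cx,\,A)\le C\Big[q_N(x)+\frac1{Nx^2}+\min\big\{x^{-20}\mathbb P(A),\ \theta_N,\ x^{-18}q_N(1/x)+e^{-x^2}\big\}\Big].$$

PROOF. Let $\Pi^{(1)}$ and $\Pi^{(2)}$ be the centered cross products of the two halves of the first $N$ observations, and let $u=N^{-1/2}(1,\dots,1,-1,\dots,-1)$. Then $\Pi_N=\Pi^{(1)}+\Pi^{(2)}+\Delta$ with $\Delta=(u\cdot\mathbf X)(u\cdot\mathbf Y)$. Therefore

$$\Pi_N=(\Pi_N-\Pi^{(1)})+(\Pi_N-\Pi^{(2)})-\Delta.$$

Let $S=\max_{N/2<l\le2N}|\sum_{k=l}^{2N}\zeta_k|$, and let $\widetilde S$ be the same quantity after the two halves are interchanged. By (2.3),

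$$R_N\le4S+2\widetilde S+\sqrt N|\Delta|/\sqrt{Q_NQ_N'}.$$

By (2.4), the last term has second moment at most $N/(N-1)^2$. Also $(S,I_A)$ and $(\widetilde S,I_A)$ have the same distribution, so it remains to bound $S$.

Apply Lemma 2.2 to $\zeta_{2N},\zeta_{2N-1},\dots$ with $\mathcal F_k=\mathcal G_{2N-k}$. For $y=0$, the last sum in that lemma is at most $4\mathbb P(A)$, and also at most $x\theta_N$. For $y=1/x$ it is at most $x^2q_N(1/x)$, while (2.1) gives $\mathbb P(S([0,1/x])>6x)\le2e^{-x^2}$. □

We now replace the random denominators by the constants $d_t$.

LEMMA 2.4. *For large $N$, $x\ge1$, and $0<y\le1$, with sums over $1\le s\le\sqrt N$,*

$$q_N(Cx)\le CN\sum_se^{-s/8}\,\mathbb P\left(Z_{N/s}>x/\sqrt s\right)+CN^{-2}, \tag{2.5}$$

$$y\,q_N(y)\le CN\sum_s\sqrt s\,e^{-s/8}\,\mathbb E\left[Z_{N/s};\,Z_{N/s}>cy/\sqrt s\right]+CN^{-2}, \tag{2.6}$$

$$\theta_N\le CN\sum_ss\,e^{-s/8}\,\mathbb E\left(Z_{N/s}\wedge Z_{N/s}^2\right)+CN^{-2}. \tag{2.7}$$

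*Consequently, if $b_n\uparrow\infty$, $p_n^2/n$ is nonincreasing, and*

$$\sum_Np_N^2N\,\mathbb P(Z_N>\delta b_N)\le C\delta^{-C}\quad\text{for all }0<\delta\le1, \tag{2.8}$$

*then $\sum_Np_N^2q_N(\delta b_N)<\infty$ for every $\delta>0$.*

PROOF. Write $V_n^2=\sum_{k\le n}X_k^2$. We first claim that $Q_n\ge cV_n^2>0$ outside an event of probability at most $Ce^{-cn}$. If $\mathbb EX^2<\infty$, then $X$ takes both signs. Outside such an event at least $cn$ observations have each sign, so $Q_n\ge cn\overline X_n^2$, which suffices. If $\mathbb EX^2=\infty$, choose $K$ with $\mathbb P(|X|>K)<1/10$. Outside such an event, at most $n/4$ of the $|X_k|$ exceed $K$, and $V_n^2\ge16K^2n$ (truncate, as in [13, Lemma 2.1], and apply (2.1)). Then

$$n|\overline X_n|\le Kn+\tfrac12\sqrt nV_n\le\tfrac34\sqrt nV_n,$$

which proves the claim.

Fix $N/2<n\le2N$. Put $a=|X_n|/V_n\le1$ and $\bar a=\sum_{k\le n}|X_k|/(nV_n)\le n^{-1/2}$. Outside the exceptional events,

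$$|\zeta_n|\le C\sqrt N(a+\bar a)(a'+\bar a')\le C\sqrt N\,aa'+C.$$

Each of $a\bar a'$, $\bar aa'$, $\bar a\bar a'$ is a conditional expectation of $aa'$. Hence, for convex $\phi$,

$$\mathbb E\phi\big((a+\bar a)(a'+\bar a')\big)\le\mathbb E\phi(4aa'). \tag{2.9}$$

Let $s^*$ be the least $s\le\sqrt N$ with $V_{N/2}\ge d_{N/s}$ and $V'_{N/2}\ge d'_{N/s}$, and let $s^*=\infty$ if there is none. It is independent of $(X_n,Y_n)$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$\mathbb P(V_{N/2}<d_{N/s})\le e\,\mathbb E\exp\Big\{-\sum_{k\le N/2}\big(1\wedge X_k^2/d_{N/s}^2\big)\Big\}\le e^{1-s/4}.$$

On $\{s^*=s\}$ we have $\sqrt Naa'\le\sqrt sZ_{N/s}$, the latter evaluated at $(X_n,Y_n)$. So, for nondecreasing $\phi\ge0$,

$$\mathbb E\phi(\sqrt Naa')\le C\sum_se^{-s/8}\,\mathbb E\phi(\sqrt sZ_{N/s})+Ce^{-\sqrt N/8}\phi(\sqrt N).$$

An indicator function $\phi$ gives (2.5). For (2.6) use also (2.9) and $yI\{z>y\}\le2(z-y/2)_+$. For (2.7) use (2.9) with the convex function $z^2-(z-1)_+^2$, which lies between $z\wedge z^2$ and $2(z\wedge z^2)$ for $z\ge0$.

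The last assertion follows by summing (2.5) and putting $M=N/s$, since $p_N^2N\le s^2p_M^2M$ and $b_N\ge b_M$. □

Equality of the two distributions enters through the next two lemmas.

LEMMA 2.5. *Let $X$ and $Y$ have the same distribution. For $n\ge t$,*

$$n\,\mathbb E(Z_n\wedge Z_n^2)\le2H_t/H_n+\sqrt n/t. \tag{2.10}$$

*If $M\le M'$ and $x_N>0$ is nondecreasing, then, with an absolute constant $C$,*

$$\sum_{M\le N\le M'}x_NN\,\mathbb E[Z_N;\,Z_N>x_N]\le C\left(1+x_{M'}\sqrt{M'}/M\right). \tag{2.11}$$

PROOF. The event $B_t=\{|X|>d_t,|Y|>d_t\}$ has probability at most $t^{-2}$. By the Cauchy–Schwarz inequality, $n\mathbb E[Z_n;B_t]\le\sqrt n/t$. By independence, $n\mathbb E[Z_n^2;|Y|\le d_t]\le H_t/H_n$. This proves (2.10) and bounds the contribution of $B_M$ to (2.11).

By symmetry it remains to treat the event $\{|Y|\le d_M\}$. Fix $m\ge0$ and consider those $N\in[M,M']$ with $2^mH_M\le H_N<2^{m+1}H_M$. Let $N'$ be the largest of them. On our event, $Z_N\le D/\sqrt N$ for all these $N$, where

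$$D=\frac{(|X|\wedge d_{N'})(|Y|\wedge d_M)}{2^mH_M},\qquad\mathbb ED^2\le2^{1-m}.$$

Since $x_N\sqrt N$ grows geometrically, $\sum_Nx_N\sqrt N\,D\,I\{D>x_N\sqrt N\}\le4D^2$. Take expectations and sum over $m$. □

LEMMA 2.6. *Let $X$ and $Y$ have the same distribution, with $\mathbb EX^2=\infty$. If $\sum_n\mathbb P(Z_n^2>K\log\log n)<\infty$ for some $K\ge1$, then*

$$\sum_NN\,\mathbb P(Z_N^2>\delta\log\log N)\le C\delta^{-2}\quad\text{for all }0<\delta\le1, \tag{2.12}$$

*and $J<\infty$.*

PROOF. We first show that

$$\sum_MM\,\mathbb P(|X|>d_M)\,\mathbb E(1\wedge Y^2/H_M)<\infty. \tag{2.13}$$

Start from a large $N_1$, and let $N_{m+1}$ be the least $N$ with $H_N>2H_{N_m}$. If $N_m\le M<N_{m+1}$ and $|X|>d_M$, then $M\le(X^2\wedge d^2_{N_{m+1}/2})/H_{N_m}$. The last variable has mean at most $2$. Hence the sum of $M\mathbb P(|X|>d_M)$ over this range is at most $4$. In the same range, with $k=\lceil m/2\rceil$,

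$$\mathbb E(1\wedge Y^2/H_M)\le1/N_k+H_{N_k}/H_{N_m}\le2^{-k}+2^{k-m}.$$

This proves (2.13).

Choose $s\in[2K/\delta,4K/\delta)$ and write $M=N/s$. The terms of (2.12) for which $M$ lies below a fixed starting index contribute $O(s)$. For the others, suppose that $Z_N^2>\delta\log\log N$.

If $|X|,|Y|\le d_M$, then for $M\le n<2M$,

$$Z_n^2=\frac{X^2Y^2}{nH_n^2}\ge\frac s2Z_N^2>K\log\log n.$$

By hypothesis this case contributes $O(s)$ in total. If $|X|>d_M$, we use $Y^2/H_M\ge Z_N^2>\delta$. By (2.13) this case contributes $O(s/\delta)$, and so does the case $|Y|>d_M$. Thus (2.12) holds.

Finally, $Z_n^2\le2Z_N^2$ for $N\le n<2N$, so $J<\infty$. □

The lower bounds come from a single row of the data, an idea used in [13, Lemma 2.7].

LEMMA 2.7. *Consider either an i.i.d. array with nondecreasing $p_n$, or two columns with arbitrary distributions and $p_n=2$. Let $\mathcal N$ be an infinite set of integers, and let $z_n\to\infty$ along $\mathcal N$. Let $F_n$ be the event that $Z_n$, evaluated at $(X_{n,i},X_{n,j})$, is at least $z_n$ for some $i<j\le p_{n-1}$. If $\sum_{n\in\mathcal N}\mathbb P(F_n)=\infty$, then a.s.*

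$$\sqrt n\,(L_n+L_{n-1})\ge z_n/17\quad\text{for infinitely many }n\in\mathcal N.$$

PROOF. On $F_n$ select the first suitable pair of columns and call them $X$ and $Y$. Let $B_n\subset F_n$ be the event that also $V_{n-1}\le2d_n$ and $V_{n-1}'\le2d_n'$. For a fixed column,

$$\mathbb P(V_{n-1}\le2d_n)\ge\mathbb P\Big(\max_{k<n}|X_k|\le d_n\Big)-\mathbb P\Big(\sum_{k<n}X_k^2\wedge d_n^2>4d_n^2\Big)\ge\frac1e-\frac14>\frac1{10}.$$

The selection depends only on row $n$, so $\mathbb P(B_n)\ge\mathbb P(F_n)/100$. Also $\mathbb P(B_m\cap B_n)\le\mathbb P(F_m)\mathbb P(F_n)$ for $m\ne n$. By the Kochen–Stone lemma [11], $B_n$ occurs infinitely often with positive probability.

On $B_n$ we have $|X_n|\ge z_nd_n/\sqrt n$ and $|\overline X_{n-1}|\le2d_n/\sqrt{n-1}$. Since $\xi_n=(1-1/n)^{1/2}(X_n-\overline X_{n-1})$, it follows for large $n$ that $|\xi_n|\ge|X_n|/2$. Hence

$$\frac{\xi_n^2}{Q_n}\ge\frac{X_n^2}{16d_n^2+X_n^2}\ge\frac1{17}\left(1\wedge\frac{X_n^2}{d_n^2}\right).$$

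The same holds for $Y$, so $\sqrt n|U_n|\ge z_n/17$. By Lemma 2.1 the asserted event has positive probability. It is invariant under finite permutations of the rows, and the Hewitt–Savage law completes the proof. □

LEMMA 2.8. *Let $1>\pi_1>\pi_2>\cdots$ tend to $0$. There are a symmetric $X$ and levels $\ell_i$ with $\mathbb P(|X|\ge\ell_i)=\pi_i$ such that*

$$1\wedge\frac{\ell_i^2}{d_n^2}\ge\frac1{4N\pi_i}\quad\text{whenever }\ \frac1{\pi_1}<n\le N\ \text{ and }\ \frac1{\pi_i}\le N\le\frac1{2\pi_{i+1}}.$$

PROOF. Choose $0=\ell_0<\ell_1<\cdots$ with $\ell_{i-1}^2\le\pi_i\ell_i^2$, and let $|X|$ take these values with the prescribed tail probabilities. For $d^2=4N\pi_i\ell_i^2$,

$$N\,\mathbb E(1\wedge X^2/d^2)\le N\pi_{i+1}+2N\pi_i\ell_i^2/d^2\le1.$$

Hence $d_n\le d_N\le d$. □

**3. Proof of Theorem 1.1.** Suppose first that $\mathbb EX^2<\infty$. Then $Z_n^2\le CX^2Y^2/n$, so $J<\infty$. By dominated convergence $\sigma_n\to1$, so $\alpha_0=1$. Now (1.3) follows from the strong law for $X_k^2$ and $Y_k^2$ and the Hartman–Wintner theorem for $X_kY_k$, $X_k$, and $Y_k$.

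From now on let $\mathbb EX^2=\infty$. If $J=\infty$, Lemma 2.6 shows that $\sum\mathbb P(Z_n^2>K\log\log n)=\infty$ for every $K$. Lemma 2.7 with $z_n^2=K\log\log n$ then shows that the limit superior is infinite.

It remains to treat the case $J<\infty$. Write

$$N=2^j,\qquad\lambda=\log j,\qquad w=w_j=\lceil2\log_2j\rceil,\qquad h_j=H_{2^j},$$

where real subscripts are allowed for $h$. Note that $\log\log n\sim\lambda$ for $N\le n\le2N$. By Lemmas 2.6 and 2.4, for every $\epsilon>0$,

$$\sum_jN\,\mathbb P(Z_N>\epsilon\sqrt\lambda)<\infty,\qquad\sum_jq_N(\epsilon\sqrt\lambda)<\infty. \tag{3.1}$$

*Step 1. Three kinds of scales.* We show that, apart from a sparse set of scales, $h_j$ has either grown quickly or is locally almost constant. Put

$$g_j=\mathbb E[X^2Y^2;\,X^2Y^2\le2^jh_j^2],\qquad f_j=h_j^2+g_j,\qquad\delta_j=1\wedge\log\frac{f_{j+w}}{f_{j-w}}.$$

The event $\{|X|,|Y|\le d_N\}$ contributes at most $h_j^2$ to $g_j$, and its complement has probability at most $2/N$. So $h_j^2\le f_j\le4h_j^2$. Both $g$ and $f$ are nondecreasing.

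Call $j$ *steep* if $h_{j-w}\ge j^2h_{4j/5}$. Call a nonsteep $j$ *regular* if $\delta_j\le\lambda^{-3}$, and *exceptional* otherwise.

Let $T$ be large, let $j^*$ be the largest nonsteep index in $[T,1.1T]$ if there is one, and put $w^*=w_{j^*}$. Since $4j^*/5\le0.9T$, we have $f_{j^*-w^*}\le CT^4f_{0.9T}$. For $T\le j\le j^*-2w^*$, the intervals $[j-w_j,j+w_j]$ lie in $[0.9T,j^*-w^*]$ and cover each point at most $2w^*+1$ times. Hence the sum of $\delta_j$ over the nonsteep $j\in[T,1.1T]$ is $O(\log^2T)$. Summing over $T=1.1^i$ gives

$$\sum_{j\text{ nonsteep}}\delta_j\lambda^{-4}<\infty,\qquad\sum_{j\text{ exceptional}}\lambda^{-7}<\infty. \tag{3.2}$$

*Step 2. Steep and exceptional scales.* Let $j$ be steep and large. By (2.10) with $t=N^{4/5}$,

$$\sigma_n^2\le n\,\mathbb E(Z_n\wedge Z_n^2)\le3j^{-2}\quad\text{for }N2^{-w}\le n\le2N. \tag{3.3}$$

Insert this in (2.7), using $t\,\mathbb EZ_t^2=1$ for the terms with $s>2^w$. This gives $\theta_N\le Cj^{-2}$.

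Apply Lemma 2.3 with $A$ the whole space and $x=\epsilon\sqrt\lambda$. Use the second entry of the minimum for steep $j$ and the first for exceptional $j$. By (3.1), (3.2), and the Borel–Cantelli lemma,

$$R_N=o(\sqrt\lambda)\quad\text{a.s. along the nonregular }j. \tag{3.4}$$

By (3.2) and (3.3), the blocks $N\le n<2N$ with nonregular $j$ contribute a finite amount to the second series in (1.2), for every $\alpha>0$. If only finitely many $j$ are regular, the theorem follows with $\alpha_0=0$. In the remaining steps $j$ tends to infinity through regular values.

*Step 3. Truncation at regular scales.* Write $h=h_j$ and $d=d_N$, so that $d^2=Nh$. From $f_{j+w}-f_{j-w}\le8\delta_jh_{j-w}^2$ we obtain

$$h_{j+w}-h_{j-w}\le4\delta_jh,\qquad g_{j+w}-g_{j-w}\le8\delta_jh^2. \tag{3.5}$$

Since $d^2_{N2^{-w}}\le d^2/j^2\le d^2/(2\lambda^2)$,

$$\mathbb E[X^2\wedge d_{2N}^2;\,|X|>d/\lambda]\le2(h_{j+1}-h_{j-w})\le8\delta_jh. \tag{3.6}$$

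Call row $k$ *large* if $\max(|X_k|,|Y_k|)>d/\lambda$. By (3.6) this has probability

$$\pi\le16\lambda^2\delta_j/N=o(1/N).$$

Let $A_j\in\mathcal G_{2N}$ be the event that some row $k\le2N$ is large. Then $\mathbb P(A_j)\le32\lambda^2\delta_j$. Lemma 2.3, (3.1), and (3.2) give

$$R_NI_{A_j}=o(\sqrt\lambda)\quad\text{a.s.} \tag{3.7}$$

Put $\widetilde X_k=X_kI\{|X_k|\le d/\lambda\}$, define $\widetilde Y_k$ in the same way, and let $\mu=\mathbb E\widetilde X_1$. By (3.6), $\mathbb E\widetilde X_1^2\sim h$. For every $K$ we have $\mathbb E|\widetilde X_1|\le K+(h\,\mathbb P(|X|>K))^{1/2}$. As $h\to\infty$,

$$|\mu|\le\mathbb E|\widetilde X_1|=o(\sqrt h). \tag{3.8}$$

Define

$$\eta_k=\frac{\widetilde X_k\widetilde Y_k}{h\sqrt N},\qquad\eta_k^\circ=\eta_kI\{|\eta_k|\le1/j\},\qquad W_n=\sum_{k\le n}(\eta_k^\circ-\mathbb E\eta_k^\circ),\qquad v_j=N\operatorname{Var}\eta_1^\circ.$$

Then $|\eta_k|$ is at most $Z_N$ evaluated at $(X_k,Y_k)$, and $v_j\le N\mathbb E\eta_1^2\le1$. By (3.5),

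$$N\,\mathbb E[\eta_1^2;\,1/j<|\eta_1|\le j]\le8\delta_j. \tag{3.9}$$

Apply Lemma 2.2 with $y=1/j$ and $x=\epsilon\sqrt\lambda$. In view of (3.1), (3.2), and (3.9),

$$\max_{n\le2N}\Big|\sum_{k\le n}(\eta_k-\mathbb E\eta_k)-W_n\Big|=o(\sqrt\lambda)\quad\text{a.s.}$$

By (2.1) and the Borel–Cantelli lemma we also have, a.s.,

$$\max_{n\le2N}\Big|\sum_{k\le n}(\widetilde X_k-\mu)\Big|=O(d\sqrt\lambda),\qquad\max_{n\le2N}\Big|\sum_{k\le n}(\widetilde X_k^2-\mathbb E\widetilde X_k^2)\Big|=o(d^2).$$

Indeed, the probabilities of exceeding $4d\sqrt\lambda$ and $\epsilon d^2$ are $O(j^{-2})$ and $O(e^{-c\epsilon^2\lambda^2})$, respectively, for $0<\epsilon\le1$. The same bounds hold for $\widetilde Y$.

Together with (3.8), they show that on $A_j^c$, uniformly for $N\le n\le2N$,

$$Q_n\sim Q_n'\sim nh,\qquad n(\overline X_n\overline Y_n-\mu^2)=o(h\sqrt{N\lambda}).$$

Consequently, a.s. and uniformly in this range,

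$$\sqrt n\,r_n=(1+o(1))\sqrt{N/n}\;W_n+o(\sqrt\lambda)\quad\text{on }A_j^c. \tag{3.10}$$

*Step 4. The variance.* Let $N\le n\le2N$. We have

$$nZ_n^2=(X^2\wedge d_n^2)(Y^2\wedge d_n^2)/H_n^2,$$

so by (3.6) large rows contribute at most $16\delta_j$ to $\sigma_n^2$. For a row that is not large, $nZ_n^2=N\eta^2h^2/H_n^2$. The condition $Z_n\le1$ then reads $\eta^2\le nH_n^2/(Nh^2)$, and this bound lies in $[1,3]$. Thus (3.5), (3.8), and (3.9) give $\sigma_n^2=v_j+o(1)$ uniformly.

In the second series of (1.2), the terms with $\sigma_n^2\le\alpha^2/2$ are summable. For the others, the error $o(1)$ is absorbed by an arbitrarily small change of $\alpha$. The same applies with $v_j$ in place of $\sigma_n^2$. By the last observation of Step 2,

$$\alpha_0=\inf\Big\{\alpha>0:\ \sum_{j\text{ regular}}j^{-\alpha^2/v_j}<\infty\Big\}. \tag{3.11}$$

*Step 5. The upper bound.* Let $\alpha>\alpha'>\alpha_0$. Divide $[N,2N]$ into $K$ equal intervals, where $K$ is a fixed large power of two. For each such interval $[n_1,n_2]$ and all large $j$, (2.1) gives

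$$\mathbb P\Big(\max_{n\le n_2}|W_n|>\alpha\sqrt{2\lambda n_1/N}\Big)\le2\exp\left\{-\frac{\alpha^2\lambda}{(1+1/K)v_j+o(1)}\right\}\le2j^{-\alpha'^2/v_j}+2j^{-2}.$$

This is summable by (3.11). With (3.4), (3.7), and (3.10), it shows that the limit superior in (1.3) is at most $\alpha_0$.

*Step 6. The lower bound.* We may assume $\alpha_0>0$. Let $0<\alpha<\alpha'<\alpha_0$, and let $\mathcal J$ be the set of regular $j$ with $v_j\ge\alpha'^2/2$. By (3.11), $\sum_{j\in\mathcal J}j^{-\alpha'^2/v_j}=\infty$.

Let $E_j$ be the event that no row in the block $(N2^{-w},2N]$ is large and that

$$W_N-W_{N2^{-w}}>\alpha\sqrt{2\lambda}.$$

The first requirement has probability $1-o(1)$, and conditionally on it the rows of the block are i.i.d. Since $\eta_k^\circ$ vanishes on large rows, the conditioning multiplies its moments by $1/(1-\pi)$. The displayed sum therefore has conditional mean $o(1)$ and conditional variance $v_j+o(1)$. By (2.2), for some $c>0$ and all large $j\in\mathcal J$,

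$$\mathbb P(E_j)\ge j^{-(1+o(1))\alpha^2/v_j}\ge j^c\,j^{-\alpha'^2/v_j}.$$

In each range $2^i\le j<2^{i+1}$, keep the residue class modulo $2i+3$ that carries the largest sum of these probabilities. The factor $j^c$ ensures that the total sum still diverges. Then keep only the even $i$ or only the odd $i$, again preserving divergence. The blocks that remain are disjoint for large $j$. The corresponding events $E_j$ are thus independent, and infinitely many of them occur a.s.

Finally, the probability that some row $k\le N2^{-w}$ is large, or that $|W_{N2^{-w}}|>1$, is $O(2^{-w})=O(j^{-2})$. So a.s. there are infinitely many $j$ for which $A_j^c$ occurs and $W_N>\alpha\sqrt{2\lambda}-1$. By (3.10) the limit superior is at least $\alpha$. Letting $\alpha\uparrow\alpha_0$ completes the proof. □

We now verify the examples of Section 1. Suppose that $\mathbb P(|X|>x)\sim cx^{-\nu}$. The case $\nu>2$ has finite variance.

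If $\nu<2$, then $H_n\asymp n^{2/\nu-1}$, and (2.10) with $t=n^{4/5}$ gives $n\mathbb E(Z_n\wedge Z_n^2)=O(n^{-c})$. Hence $J<\infty$ and $\alpha_0=0$.

If $\nu=2$, then $H_n\asymp\log n$. Conditioning on $Y$ gives

$$\mathbb P(Z_n^2>\log\log n)\ge\frac{c\,\mathbb E[Y^2;\,\log n\le|Y|\le n^{1/4}]}{nH_n^2\log\log n}\ge\frac{c}{n\log n\log\log n},$$

so $J=\infty$.

Finally, let $\mathbb P(|X|>x)\sim1/(x^2\log x)$. Then $\mathbb EX^2=\infty$ and $H_n\sim2\log\log n$. Since $Z_n\le1$ when $|X|,|Y|\le d_{\sqrt n}$, we have $\sigma_n\ge H_{\sqrt n}/H_n\to1$. For large $n$, the inequality $Z_n>1$ forces the larger of $|X|,|Y|$ to exceed $n^{1/4}$. Conditioning on the other variable gives

$$\mathbb P(Z_n^2>\log\log n)\le\frac C{n\log n(\log\log n)^2}.$$

Thus $J<\infty$ and $\alpha_0=1$.

**4. Proofs of Theorems 1.2 and 1.3.**

PROOF OF THEOREM 1.2. Put $\gamma_n=p_n^2/(n\varepsilon_n^2)$ and $b_n=\sqrt n\,\varepsilon_n=p_n/\sqrt{\gamma_n}$. For large $n$, the sequence $b_n$ is nondecreasing and $p_n^2/n=\gamma_n\varepsilon_n^2$ is nonincreasing.

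Start from a large $M_1$, and let $M_{i+1}$ be the least $N>M_i$ with $N\varepsilon_N\ge2M_i$. Then

$$2M_i\le M_{i+1}\varepsilon_{M_{i+1}}<4M_i. \tag{4.1}$$

Monotonicity of $b_n$ gives $\varepsilon_{M_i}^2/4\le\varepsilon_{M_{i+1}}\le\varepsilon_{M_i}$. Hence $\log(e/\varepsilon_n)\asymp\log(M_{i+1}/M_i)$ on $[M_i,M_{i+1}]$. The part of the series (1.4) over this range therefore lies between $c\gamma_{M_{i+1}}$ and $C\gamma_{M_i}$. So (1.4) is equivalent to $\sum_i\gamma_{M_i}<\infty$.

*Sufficiency.* Since $\log(e/\varepsilon_n)\le C\log n$, we have $\sum\gamma_n/(n\log n)<\infty$. By monotonicity $\gamma_n\log\log n\to0$, that is,

$$\frac{b_n^2}{p_n^2\log\log n}\to\infty. \tag{4.2}$$

Let $0<\delta\le1$ and $x_N=\delta b_N$. By (2.11) and (4.1),

$$\sum_{M_i\le N\le M_{i+1}}p_N^2N\,\mathbb P(Z_N>x_N)\le C\delta^{-2}\gamma_{M_i}.$$

Thus (2.8) holds, and $\sum p_N^2q_N(x_N)<\infty$.

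Now fix $\delta$. For large $N$ we have $p_{2N}^2\le2p_N^2\le x_N^2$. A union bound and Lemma 2.3 give

$$\mathbb P\Big(\max_{N\le n\le2N}L_n>C\delta\varepsilon_N\Big)\le C\left[p_N^2q_N(x_N)+N^{-1}+x_N^2e^{-x_N^2}+x_N^{-16}q_N(1/x_N)\right].$$

The first three terms are summable, the third by (4.2). For the fourth, let $M=2^{2^i}$. Apply (2.11) with a constant threshold on each of $[\sqrt M,M]$ and $[M,M^2]$, and insert the result in (2.6). This yields

$$\sum_{M\le N\le M^2}q_N(y)\le Cy^{-2},\qquad0<y\le1.$$

Grouping the $N$ according to the integer $m$ with $2^{m-1}<x_N\le2^m$, we obtain from (4.2)

$$\sum_{M\le N\le M^2}x_N^{-16}q_N(1/x_N)\le Cx_M^{-14}=O(i^{-7}).$$

The fourth term is therefore summable as well. Since $\varepsilon_{2N}\ge\varepsilon_N/\sqrt2$ and $\delta$ is arbitrary, the Borel–Cantelli lemma gives $L_n/\varepsilon_n\to0$ a.s.

*Necessity.* Suppose that $\sum\gamma_{M_i}=\infty$. Choose nondecreasing $K_i\ge1$ such that $K_i\varepsilon_{M_i}\le1$ and $\sum\gamma_{M_i}/K_i^2=\infty$, with $K_i\to\infty$ if $\varepsilon_n\to0$. Put $\pi_i=1/(K_iM_i\varepsilon_{M_i})$. By (4.1),

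$$1/\pi_i\le M_i\le1/(2\pi_{i+1}).$$

Take $X$ from Lemma 2.8, and let $M_i/2<n\le M_i$. If two entries of row $n$ have absolute value at least $\ell_i$, then for that pair

$$Z_n\ge z_n:=\sqrt n\,K_i\varepsilon_{M_i}/4,$$

and $z_n\to\infty$. Since $p_{M_i}^2\pi_i^2=\gamma_{M_i}/(K_i^2M_i)\to0$, such a pair exists among the first $\lfloor p_{n-1}\rfloor$ columns with probability at least $c\gamma_{M_i}/(K_i^2M_i)$. These probabilities have infinite sum.

By Lemma 2.7, a.s. $L_n+L_{n-1}\ge K_i\varepsilon_{M_i}/68$ for infinitely many such $n$. As $\varepsilon_n\le\varepsilon_{n-1}\le\sqrt2\,\varepsilon_{M_i}$, both assertions follow. □

PROOF OF THEOREM 1.3. Let $b_n^2$ be the denominator in (1.5). With $N=2^j$,

$$b_N^2\asymp\beta_j:=j\,(\log\log j)\,\psi(1+\log^*j).$$

*Sufficiency.* The series $\sum_Nb_N^{-20}$ converges. By Lemmas 2.3 and 2.4 it is therefore enough to prove

$$\sum_jN\,\mathbb P(Z_N^2>\delta\beta_j)\le C/\delta,\qquad0<\delta\le1.$$

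The event $\{|X|>d_{N^{2/3}},\,|Y|>d'_{N^{2/3}}\}$ contributes at most $\sum N^{-1/3}$. Since the roles of $X$ and $Y$ can be exchanged, it suffices to treat $\{|X|\le d_{N^{2/3}}\}$. Its contribution is $\sum_j\mathbb E\phi_j(u_j)$, where

$$\phi_j(u)=N\,\mathbb P\big(u\,(1\wedge Y^2/d_N'^2)>1\big),\qquad u_j=\frac{X^2I\{|X|\le d_{N^{2/3}}\}}{\delta H_N\beta_j}.$$

The function $\phi_j$ is nondecreasing and vanishes on $[0,1]$. Moreover, for every integer $m\ge0$,

$$\sum_{j=l}^{l+m}\phi_j(u)\le2u+2^{m+1}. \tag{4.3}$$

Indeed, the event $\{|Y|>d'_{2^l}\}$ contributes at most $\sum_j2^{j-l}\le2^{m+1}$. On its complement, the event defining $\phi_j(u)$ implies $N<u(Y^2\wedge d_{2^l}'^2)/H'_{2^l}$. The last variable has mean $u$, and summing over $N$ gives (4.3).

Put $m_j=\lceil\log^2j\rceil$ and $G_j=\{|X|>d_{4^{m_j}}\}$. Divide the large integers into consecutive windows $[l,l+m_l]$. On such a window,

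$$G_j\subset G_l,\qquad u_j\le\frac{X^2\wedge d_{2^l}^2}{\delta H_{2^l}\beta_l}.$$

By (4.3), the sum of $\mathbb E[\phi_j(u_j);G_j]$ over the window is at most $2/(\delta\beta_l)+2^{1-m_l}$. Since $\sum1/(j\log^2j)<\infty$, all the windows together contribute at most $C/\delta$.

For the complementary events we need the estimate

$$\sum_j\phi_j\left(\frac z{j\log\log j}\right)\le Cz,\qquad z\ge0. \tag{4.4}$$

For $2^v\le j<2^{v+1}$, the argument of $\phi_j$ is at most $y_v=Cz/(2^v\log v)$. Only those $v$ with $y_v>1$ contribute. If $v^*$ is the largest of them, then $y_v\ge2^{v^*-v}$. Cover this range of $j$ by windows of $1+v^*-v$ integers. By (4.3) each window contributes at most $4y_v$. The left side of (4.4) is thus at most

$$Cz\sum_{2\le v\le v^*}\left(2^{-v}+\frac1{(1+v^*-v)\log v}\right)\le Cz,$$

as one sees by splitting the sum at $v^*/2$.

Let $T_1$ be a large integer and $T_{k+1}=\lceil\exp(T_k^{1/3})\rceil$. For $T_k\le j<T_{k+1}$ we have $2m_j\le T_k$. So on $G_j^c$,

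$$u_j\le\frac{D_k}{j\log\log j},\qquad D_k=\frac{X^2\wedge d^2_{2^{T_k}}}{\delta H_{2^{T_k}}\,\psi(\log^*T_k)}.$$

By (4.4),

$$\sum_{j\ge T_1}\mathbb E[\phi_j(u_j);G_j^c]\le C\sum_k\mathbb ED_k=\frac C\delta\sum_k\frac1{\psi(\log^*T_k)}.$$

Since $T_{k+2}\ge2^{T_k}$, the sequence $\log^*T_k$ takes each value at most twice. The last series therefore converges, and (1.5) follows.

*Necessity.* Suppose that $\sum1/\psi(i)=\infty$. Choose $K_i\uparrow\infty$ with $\sum1/(K_i\psi(i+1))=\infty$. This series still diverges over the set $I$ of large $i$ with $K_i\psi(i+1)\le i^2$.

For $i\in I$, construct $\mathcal J_i$ by starting at $j=t_i$ and repeatedly replacing $j$ by $j-\lceil\log_2(2t_i/j)\rceil$, retaining the values that are at least $\sqrt{t_i}$. On $\mathcal J_i$ we have $\log^*j=i$. In $(2^{-v-1}t_i,2^{-v}t_i]$ the gaps of $\mathcal J_i$ are at most $v+2$. Summing over $0\le v\le\frac13\log_2t_i$ gives

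$$\sum_{j\in\mathcal J_i}\frac1j\ge c\log\log t_i. \tag{4.5}$$

For $i\in I$ and $j\in\mathcal J_i$ put

$$\pi_i=\frac1{K_i\beta_{t_i}},\qquad\pi_j'=\frac{t_i}{j\,2^j}.$$

Let $i^+$ and $j^+$ denote the successors of $i$ in $I$ and of $j$ in $\bigcup_i\mathcal J_i$. Then

$$\frac1{\pi_i}\le2^j\le\frac1{2\pi_{i^+}},\qquad\frac1{\pi_j'}\le2^j\le\frac1{2\pi'_{j^+}}.$$

The first pair of inequalities holds because $1/\pi_i\le i^2t_i\log\log t_i\le2^{\sqrt{t_i}}$ and $1/\pi_{i^+}\ge2t_{i+1}$. The last inequality follows from the chosen spacing when $j^+\in\mathcal J_i$, and from $j\le\log_2t_{i^+}$ and $j^+\ge\sqrt{t_{i^+}}$ otherwise.

Take $X$ and $Y$ from Lemma 2.8 for these two sequences. For $j\in\mathcal J_i$ and $2^{j-1}<n\le2^j$, with probability at least $\pi_i\pi_j'$ we have

$$Z_n^2\ge\frac{n}{16\cdot4^j\pi_i\pi_j'}\ge\frac{K_i\beta_{t_i}\,j}{32\,t_i}\ge\frac{K_i\beta_j}{32}.$$

By (4.5), the sum of these probabilities over all such $n$ is at least

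$$\sum_{i\in I}\frac1{2K_i\psi(i+1)\log\log t_i}\sum_{j\in\mathcal J_i}\frac1j=\infty.$$

Lemma 2.7 with $z_n^2=K_i\beta_j/32$ now gives $\limsup nr_n^2/b_n^2=\infty$ a.s. □
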